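\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cZ{\mathcal{Z}}
\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\argmin{\operatornamewithlimits{arg\,min}}
\def\deq{:=}
\def\wh#1{\widehat{#1}}
\def\d{{\mathrm d}}
\def\diam{\mathsf{diam}}
\def\comp{\mathfrak C}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Minimax learning with Wasserstein distances:\\ a proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lee and Raginsky bounded the excess worst-case risk of empirical risk minimization over a Wasserstein ball in terms of the covering numbers of the hypothesis class. Their proof uses smoothness assumptions to confine a dual multiplier to a bounded interval. We give a short proof in which the multiplier is never estimated: the dual losses are monotone in it, and can therefore be approximated from below by few functions. The proof needs no symmetrization, and the only probabilistic result it quotes is McDiarmid's inequality. It gives a single bound that is free of the radius, the diameter of the instance space, and any smoothness assumption. Both excess risk theorems of Lee and Raginsky follow, with their original constants.
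\end{abstract}

\section{Introduction}

A statistical learning problem consists of an instance space $\cZ$, an unknown probability law $P$ on $\cZ$, and a class $\cF$ of nonnegative loss functions, called \textit{hypotheses}. The learner sees i.i.d.\ examples $Z_1,\ldots,Z_n \sim P$, with empirical distribution $P_n$, and looks for a hypothesis of small risk $Pf \deq \int f \,\d P$. If the test distribution may drift away from $P$, a natural criterion is instead the largest risk $R_{\varrho,p}(P,f)$ over a $p$-Wasserstein ball of radius $\varrho$ around $P$. The corresponding form of Empirical Risk Minimization (ERM) is
\begin{align}\label{eq:ERM}
	\wh{f} \in \argmin_{f \in \cF} R_{\varrho,p}(P_n,f).
\end{align}

The main result of Lee and Raginsky \cite{lee_raginsky} is an explicit bound of order $1/\sqrt{n}$ on the excess worst-case risk of $\wh{f}$. It comes in two versions, one for Lipschitz classes \cite[Thm.~2]{lee_raginsky} and one for classes containing a single smooth hypothesis \cite[Thm.~3]{lee_raginsky}. The proof passes to a dual problem with a multiplier $\lambda \ge 0$, and bounds the optimal $\lambda$ by a separate lemma for each version. It then symmetrizes, covers the dual losses in the uniform metric, and applies Dudley's theorem to their Rademacher average.

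The later proofs that we know of share this plan. Tu et al.~\cite{tu_etal} shorten the interval containing the multiplier, using monotonicity in $\lambda$ to locate it. Rodemann et al.~\cite{rodemann_etal} adapt the original argument to performative learning. The closest work is that of Birrell and Shen \cite{birrell_shen}, who obtain radius-free bounds by covering the dual losses for all $\lambda$ at once. Their cover is still uniform, and it relies on Lipschitz losses and on a bound on the transport cost. Lower bounds on the multiplier play a similar role in \cite{azizian_etal,le_malick}, which prove a different kind of guarantee.

In this work, we replace uniform approximation by \textit{approximation from below}. This simplifies two things. First, the dual losses of a fixed hypothesis are totally ordered, so they can be sorted by their means, whatever the size of $\lambda$. Second, successive approximations from below have nonnegative increments. Such increments have subgaussian lower tails, and ERM needs only the lower tail, so there is nothing to symmetrize.

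Section~\ref{sec:setup} recalls the local minimax risk and its dual form. Section~\ref{sec:ERM} states our two lemmas and the excess risk bound (Theorem~\ref{thm:main}), and recovers the theorems of \cite{lee_raginsky} (Corollary~\ref{co:LR}). The appendices contain complete proofs, including one of the dual formula.

\section{Local minimax risk and its dual losses}\label{sec:setup}

Let $(\cZ,d_\cZ)$ be a Polish space, fix $p \ge 1$ and $\varrho > 0$, and let $P$ belong to the set $\cP_p(\cZ)$ of Borel probability measures with finite $p$th moment. For $Q,Q' \in \cP_p(\cZ)$, let $W_p^p(Q,Q')$ be the infimum of $\E\, d^p_\cZ(Z,Z')$ over all random pairs with $Z \sim Q$ and $Z' \sim Q'$. As in \cite{lee_raginsky}, the \textit{local worst-case risk} and the \textit{local minimax risk} are
\begin{align*}
	R_{\varrho,p}(Q,f) \deq \sup_{Q' :\, W_p(Q,Q') \le \varrho} Q'f, \qquad R^*_{\varrho,p}(Q,\cF) \deq \inf_{f \in \cF} R_{\varrho,p}(Q,f).
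\end{align*}

\subsection{Duality and order}

For a bounded function $g : \cZ \to \Reals$ and $\lambda \ge 0$, define the \textit{dual loss}
\begin{align*}
	\varphi_{\lambda,g}(z) \deq \sup_{z' \in \cZ}\left\{ g(z') - \lambda\, d^p_\cZ(z,z')\right\}.
\end{align*}
It is a supremum of continuous functions, so it is Borel even if $g$ is not. Three properties are immediate from the definition:
\begin{itemize}
	\item[(a)] $\inf g \le \varphi_{\lambda,g} \le \sup g$;
	\item[(b)] $\varphi_{\lambda,g}$ is pointwise nonincreasing in $\lambda$;
	\item[(c)] if $g \le f \le g + c$ for a constant $c$, then $\varphi_{\lambda,g} \le \varphi_{\lambda,f} \le \varphi_{\lambda,g} + c$.
\end{itemize}
The dual losses are tied to the risk by a formula of Gao and Kleywegt \cite{gao_kleywegt} and Blanchet and Murthy \cite{blanchet_murthy}, which is also the starting point of \cite{lee_raginsky}:

\begin{proposition}\label{prop:duality}
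For every bounded Borel function $f$ and every $Q \in \cP_p(\cZ)$,
\begin{align*}
	R_{\varrho,p}(Q,f) = \min_{\lambda \ge 0}\left\{\lambda\varrho^p + Q\varphi_{\lambda,f}\right\}.
\end{align*}
\end{proposition}

\subsection{An illustrative example: why uniform covers need a bound on $\lambda$}\label{ssec:example}

We borrow from \cite[Sec.~2.2]{lee_raginsky} the space $\cZ = [0,2]$ and the hypothesis $f = \alpha \mathbf{1}_{[1,2]}$ with $\alpha > 0$. For $z < 1$ we have $\varphi_{\lambda,f}(z) = \max\{0,\alpha - \lambda(1-z)^p\}$. Evaluating at the point where $(1-z)^p = \alpha/(2\lambda)$ shows that $\|\varphi_{\lambda,f} - \varphi_{\lambda',f}\|_\infty \ge \alpha/2$ whenever $\lambda' \ge 2\lambda \ge \alpha$. Thus the dual losses of even one hypothesis may have no finite uniform cover at small scales. By (b), however, they always form a totally ordered family, and this turns out to be enough.

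\section{Guarantees for local minimax ERM}\label{sec:ERM}

We need only one assumption.

\begin{assumption}\label{as:bounded}
Every $f \in \cF$ is a Borel function with values in $[0,M]$.
\end{assumption}

The bound involves the \textit{entropy integral} and the largest \textit{oscillation} of the class,
\begin{align*}
	\comp(\cF) \deq \int_0^\infty \sqrt{\log \cN(\cF,\|\cdot\|_\infty,u)}\,\d u, \qquad \omega(\cF) \deq \sup_{f \in \cF}\,(\sup f - \inf f) \le M.
\end{align*}
Here $\cN(\cF,\|\cdot\|_\infty,u)$ is the least number of closed balls of radius $u$, with arbitrary centers, that cover $\cF$. Requiring the centers to lie in $\cF$ can only increase $\comp(\cF)$, so our results hold under that convention too. We assume $\comp(\cF) < \infty$, since otherwise there is nothing to prove. As in \cite{lee_raginsky}, $\wh{f}$ denotes a measurable choice of minimizer in \eqref{eq:ERM}.

\subsection{Approximation from below}

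Write $\|\cdot\|$ for the norm of $L^2(P)$.

\begin{definition}
An {\em $\varepsilon$-minorant} of a function $\psi$ is a Borel function $\ell$ such that $\ell \le \psi$ everywhere and $\|\psi - \ell\| \le \varepsilon$. For a class $\Psi$, let $\cN_-(\Psi,\varepsilon)$ be the least size of a set that contains an $\varepsilon$-minorant of every $\psi \in \Psi$, and put $\comp_-(\Psi) \deq \int_0^\infty \sqrt{\log \cN_-(\Psi,\varepsilon)}\,\d\varepsilon$.
\end{definition}

Our key observation concerns the class of \textit{all} dual losses, $\Phi \deq \{\varphi_{\lambda,f} : \lambda \ge 0,\ f \in \cF\}$.

\begin{lemma}\label{lm:minorants}
Under Assumption~\ref{as:bounded}, $\comp_-(\Phi) \le 4\,(\comp(\cF) + \omega(\cF))$.
\end{lemma}

The proof sorts a monotone family by its means, as in the classical proof of the Glivenko--Cantelli theorem \cite[Ch.~19]{van_der_vaart}. The second lemma shows that minorants suffice to control one side of an empirical process.

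\begin{lemma}\label{lm:chaining}
Let $\Psi$ be a class of Borel functions with values in $[0,M]$, for which the supremum below is measurable. Then
\begin{align*}
	\E \sup_{\psi \in \Psi}\, (P - P_n)\psi \le \frac{12\,\comp_-(\Psi)}{\sqrt{n}}.
\end{align*}
\end{lemma}

\begin{remark}{\em
Lemma~\ref{lm:chaining} combines Dudley's chaining \cite{dudley} with the well-known lower tail estimate for nonnegative variables (see, e.g., Maurer \cite{maurer}). It is a one-sided relative of Ossiander's bracketing bound \cite{ossiander}, but it needs none of the truncation used there. It may well be folklore, and we claim no priority for it.
}\end{remark}

\subsection{Excess risk bound without smoothness}

Together with Proposition~\ref{prop:duality}, the two lemmas give the following guarantee.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:bounded} hold and let $\delta \in (0,1)$. Then, with probability at least $1-\delta$,
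\begin{align}\label{eq:main}
	R_{\varrho,p}(P,\wh{f}) - R^*_{\varrho,p}(P,\cF) \le \frac{48\,\comp(\cF)}{\sqrt{n}} + \frac{48\,\omega(\cF)}{\sqrt{n}} + 2M\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{align}
\end{theorem}

\begin{remark}{\em
Since $\omega(\cF) \le M$, the bound \eqref{eq:main} has the same form as the entropy bound for ordinary ERM, for every $p$ and $\varrho$. In contrast, the bound of \cite[Thm.~3]{lee_raginsky} diverges as $\varrho \to 0$, and so does that of \cite[Thm.~2]{lee_raginsky} when $p > 1$. There is no conflict with the large excess risk found for small $\varrho$ in \cite[Sec.~2.2]{lee_raginsky}, because $M$ grows like $\varrho^{-p}$ in that example.
}\end{remark}

\subsection{The bounds of Lee and Raginsky}

The further assumptions of \cite{lee_raginsky} now serve only to express the oscillation in terms of other parameters. Their assumption of upper semicontinuity is not needed.

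\begin{corollary}[{\cite[Thms.~2 and 3]{lee_raginsky}}]\label{co:LR}
Let Assumption~\ref{as:bounded} hold, and suppose that $D \deq \diam(\cZ) < \infty$. Then, with probability at least $1-\delta$,
\begin{align*}
	R_{\varrho,p}(P,\wh{f}) - R^*_{\varrho,p}(P,\cF) \le \frac{48\,\comp(\cF)}{\sqrt{n}} + \frac{A}{\sqrt{n}} + 3M\sqrt{\frac{\log(2/\delta)}{2n}}
\end{align*}
in each of the following cases:
\begin{itemize}
	\item[(i)] every $f \in \cF$ is $L$-Lipschitz, and $A = 48 L D^p/\varrho^{p-1}$;
	\item[(ii)] there are $f_0 \in \cF$, $z_0 \in \cZ$ and $C_0 \ge 0$ with $f_0(z) \le C_0 d^p_\cZ(z,z_0)$ for all $z$, and
	$A = 24 C_0 (2D)^p\left(1 + (D/\varrho)^p\right)$.
\end{itemize}
\end{corollary}

\begin{remark}{\em
For $p = 1$, case (i) also makes sense at $\varrho = 0$. There $\varphi_{L,f} = f \le \varphi_{\lambda,f}$ for all $\lambda$, so Proposition~\ref{prop:duality} holds trivially and our proofs apply unchanged.
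}\end{remark}

\begin{remark}{\em
The separate data-dependent bound \cite[Thm.~1]{lee_raginsky} is proved by McDiarmid's inequality and a union bound over integer values of $\lambda$, a step we do not change. Its input is the estimate $\E\sup_{f} \pm(P-P_n)\varphi_{\lambda,f} \le 24\,\comp(\cF)/\sqrt{n}$ for fixed $\lambda$, and this too follows from Lemma~\ref{lm:chaining}. Indeed, by (c), the pointwise infima and suprema of the cells of a $u$-cover of $\cF$ give $2u$-minorants of the functions $\varphi_{\lambda,f}$ and $M - \varphi_{\lambda,f}$, respectively.
}\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Proposition~\ref{prop:duality}}

This formula is quoted without proof in \cite{lee_raginsky}. We include a proof for completeness, using the concavity argument of Zhang, Yang and Gao \cite{zhang_etal}.

Taking expectations in $f(Z') \le \lambda d^p_\cZ(Z,Z') + \varphi_{\lambda,f}(Z)$ gives $R_{\varrho,p}(Q,f) \le \lambda\varrho^p + Q\varphi_{\lambda,f}$ for every $\lambda \ge 0$.

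Conversely, for $r \ge 0$ let $v(r)$ be the supremum of $\E f(Z')$ over all pairs with $Z \sim Q$ and $\E\, d^p_\cZ(Z,Z') \le r$. The function $v$ is bounded and nondecreasing, and it is concave because joint laws can be mixed. It therefore has a supporting line at $\varrho^p > 0$, of some slope $\lambda \ge 0$. For every pair with $Z \sim Q$ and finite cost $r = \E\, d^p_\cZ(Z,Z')$, this gives
\begin{align*}
	\E\left[f(Z') - \lambda d^p_\cZ(Z,Z')\right] \le v(r) - \lambda r \le v(\varrho^p) - \lambda\varrho^p \le R_{\varrho,p}(Q,f) - \lambda\varrho^p.
\end{align*}
Choose $z_1,z_2,\ldots$ so that the points $(z_j,f(z_j))$ are dense in the graph of $f$, which is a subset of the separable metric space $\cZ \times \Reals$. Let $Z'$ be the first of $z_1,\ldots,z_k$ that maximizes $f(z_j) - \lambda d^p_\cZ(Z,z_j)$. Its cost is finite since $Q \in \cP_p(\cZ)$. As $k \to \infty$, the left-hand side increases to $Q\varphi_{\lambda,f}$ by monotone convergence. \qed

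\section{Proofs for Section~\ref{sec:ERM}}

\subsection{Proof of Lemma~\ref{lm:minorants}}

Write $\omega = \omega(\cF)$, fix $u > 0$, and put $m \deq 1 + \lfloor \omega^2/(4u^2) \rfloor$. Partition $\cF$ into $\cN(\cF,\|\cdot\|_\infty,u)$ cells of uniform diameter at most $2u$, and let $g$ be the pointwise infimum of one cell. Then $g \le f \le g + 2u$ for every $f$ in that cell, and $\sup g - \inf g \le \omega$.

By (a), all the functions $\varphi_{\lambda,g}$ take values in one interval of length $\omega$. Cut this interval into $m$ closed pieces of equal length, and group the functions according to the piece that contains the mean $P\varphi_{\lambda,g}$. Let $\ell$ be the pointwise infimum of a nonempty group. By (b), $\ell$ is the limit of a nonincreasing sequence from the group, so it is Borel and its mean lies in the same piece. For each member of the group, $\varphi_{\lambda,g} - \ell$ thus has values in $[0,\omega]$ and mean at most $\omega/m$, whence
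\begin{align*}
	\|\varphi_{\lambda,g} - \ell\|^2 \le \omega \cdot \frac{\omega}{m} \le 4u^2.
\end{align*}
By (c), $\ell$ is a $4u$-minorant of $\varphi_{\lambda,f}$ for every $f$ in the cell. Therefore
\begin{align*}
	\cN_-(\Phi,4u) \le m \cdot \cN(\cF,\|\cdot\|_\infty,u).
\end{align*}
Now $\log m = 0$ for $u > \omega/2$, and $\log m \le \omega/(2u)$ always, because $\log(1+y^2) \le y$ for $y \ge 0$. Hence
\begin{align*}
	\frac{\comp_-(\Phi)}{4} \le \comp(\cF) + \int_0^{\omega/2}\sqrt{\frac{\omega}{2u}}\,\d u = \comp(\cF) + \omega. \tag*{\qed}
\end{align*}

\subsection{Proof of Lemma~\ref{lm:chaining}}

Let $H$ be a finite set of \textit{nonnegative} functions of norm at most $s$. Since $e^{-x} \le 1 - x + x^2/2$ for $x \ge 0$, we have $Pe^{-th} \le \exp(-tPh + t^2s^2/2)$ for all $h \in H$ and $t > 0$. By Jensen's inequality and independence,
\begin{align}\label{eq:max}
	\E\max_{h \in H}\,(P-P_n)h
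	&\le \inf_{t>0}\frac{1}{nt}\log\sum_{h \in H}\E\, e^{nt(P-P_n)h} \nonumber\\
	&\le \inf_{t > 0}\left\{\frac{\log|H|}{nt} + \frac{ts^2}{2}\right\} = s\sqrt{\frac{2\log|H|}{n}}.
\end{align}

Put $\varepsilon_k \deq 2^{-k}M$ and $N_k \deq \cN_-(\Psi,\varepsilon_k)$, which we may assume finite. For each $k \ge 1$, assign to every $\psi \in \Psi$ an $\varepsilon_k$-minorant $\ell_k$ from a fixed set of size $N_k$. Set $\psi_0 \deq 0$ and $\psi_k \deq \max\{\psi_{k-1},\ell_k\}$. Then
\begin{align*}
	0 = \psi_0 \le \psi_1 \le \cdots \le \psi, \qquad \|\psi - \psi_k\| \le \varepsilon_k \quad (k \ge 0).
\end{align*}
The increment $\psi_k - \psi_{k-1}$ lies between $0$ and $\psi - \psi_{k-1}$, so its norm is at most $2\varepsilon_k$. As $\psi$ varies, it ranges over at most $N_1\cdots N_k$ functions. The remainder after $K$ steps satisfies $(P-P_n)(\psi - \psi_K) \le P(\psi - \psi_K) \le \varepsilon_K$. Applying \eqref{eq:max} to the first $K$ increments and letting $K \to \infty$, we get
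\begin{align*}
	\E\sup_{\psi \in \Psi}\,(P-P_n)\psi
	&\le \sqrt{\frac{2}{n}}\,\sum_{k \ge 1} 2\varepsilon_k \sum_{j=1}^k \sqrt{\log N_j} \\
	&= \sqrt{\frac{2}{n}}\,\sum_{j \ge 1} 8(\varepsilon_j - \varepsilon_{j+1})\sqrt{\log N_j}
	\le \frac{8\sqrt{2}}{\sqrt{n}}\,\comp_-(\Psi).
\end{align*}
The last step holds because $\cN_-(\Psi,\cdot)$ is nonincreasing. Finally, $8\sqrt{2} < 12$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix any $f^* \in \cF$. Let $\lambda^*$ and $\wh{\lambda}$ attain the minimum in Proposition~\ref{prop:duality} for $(P,f^*)$ and $(P_n,\wh{f})$, and write $\varphi^* \deq \varphi_{\lambda^*,f^*}$ and $\wh{\varphi} \deq \varphi_{\wh{\lambda},\wh{f}}$. By \eqref{eq:ERM}, we have $\wh{\lambda}\varrho^p + P_n\wh{\varphi} \le \lambda^*\varrho^p + P_n\varphi^*$, and so
\begin{align*}
	R_{\varrho,p}(P,\wh{f}) - R_{\varrho,p}(P,f^*)
	&\le (\wh{\lambda} - \lambda^*)\varrho^p + P(\wh{\varphi} - \varphi^*) \\
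	&\le \sup_{\varphi \in \Phi}\,(P-P_n)(\varphi - \varphi^*) =: S.
\end{align*}
The supremum is measurable: since $\cF$ is totally bounded and $\varphi_{\lambda,f}$ is right-continuous in $\lambda$, it can be taken over countably many $f$ and rational $\lambda$.

Since $\varphi^*$ does not depend on the sample, Lemmas~\ref{lm:minorants} and~\ref{lm:chaining} give
\begin{align*}
	\E S = \E\sup_{\varphi \in \Phi}\,(P-P_n)\varphi \le \frac{48\,(\comp(\cF) + \omega(\cF))}{\sqrt{n}}.
\end{align*}
McDiarmid's inequality \cite{mcdiarmid} states that if a function of $n$ independent variables changes by at most $c$ when any one of them is changed, then it exceeds its mean by more than $c\sqrt{n\log(1/\delta)/2}$ with probability at most $\delta$. It applies to $S$ with $c = 2M/n$, because $|\varphi - \varphi^*| \le M$. This proves \eqref{eq:main} with $R_{\varrho,p}(P,f^*)$ in place of $R^*_{\varrho,p}(P,\cF)$. Now let $R_{\varrho,p}(P,f^*)$ decrease to $R^*_{\varrho,p}(P,\cF)$ along a sequence of choices of $f^*$. The corresponding events decrease to the event \eqref{eq:main}, which therefore also has probability at least $1-\delta$. \qed

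\subsection{Proof of Corollary~\ref{co:LR}}

If $\varrho \ge D$, every ball of radius $\varrho$ contains all distributions. Then $R_{\varrho,p}(P_n,\cdot) = R_{\varrho,p}(P,\cdot)$ and the excess risk is zero. So assume $\varrho < D$.

In case (i), $48\,\omega(\cF) \le 48LD \le A$, and Theorem~\ref{thm:main} applies.

In case (ii), put $\theta \deq (\varrho/D)^p$. For any $Q$ and $z$, the mixture $(1-\theta)Q + \theta\delta_z$ is within distance $\varrho$ of $Q$. Hence $R_{\varrho,p}(Q,f) \ge \theta\sup f$, while $R_{\varrho,p}(Q,f_0) \le C_0D^p$. Every hypothesis outside
\begin{align*}
	\cF' \deq \left\{ f \in \cF : \sup f \le C_0D^p/\theta \right\}
\end{align*}
is therefore strictly worse than $f_0 \in \cF'$ at every $Q$. It follows that $\wh{f} \in \cF'$ and $R^*_{\varrho,p}(P,\cF') = R^*_{\varrho,p}(P,\cF)$. Apply Theorem~\ref{thm:main} to $\cF'$, noting that $\comp(\cF') \le \comp(\cF)$ and $48\,\omega(\cF') \le 48\,C_0D^p(D/\varrho)^p \le A$. \qed

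\end{document}
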